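# Exact Sampling from the Student's t Model in Expected Polynomial Time when ν ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of the location vector and scale matrix in the $d$-dimensional Student's t model with $n$ observations, known degrees of freedom $\nu\ge1$ and the standard non-informative prior. We construct an algorithm that returns exact independent draws, and bound its expected cost in unit-cost real arithmetic. For fixed rational $\nu$, the cost is polynomial in the input length for every rational data set with a proper posterior. For fixed $\nu>1$ and data generated by the model, the average cost is nearly linear in $n$ and polynomial in $d$. For fixed $\nu>1$ and any data in general position, an exact draw costs at most one relaxation time of the standard Gibbs sampler, up to a factor polynomial in $d$, $\log n$ and a logarithmic condition number.

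*Some key words and phrases:* Coupling from the past, data augmentation, perfect sampling, Student's t model.

## 1 Introduction

A common model for heavy tailed observations $y_1,\dots,y_n\in\mathbb R^d$ is

$$y_i\mid\mu,\Sigma\overset{\text{iid}}{\sim}t_d(\nu,\mu,\Sigma),\qquad \pi(\mu,\Sigma)\propto|\Sigma|^{-\frac{d+1}{2}},\tag{1}$$

where $\nu$ is known and the $t_d(\nu,\mu,\Sigma)$ density is proportional to

$$|\Sigma|^{-\frac12}\left[1+\nu^{-1}(y-\mu)^\top\Sigma^{-1}(y-\mu)\right]^{-\frac{\nu+d}{2}}.$$

The posterior $f(\mu,\Sigma\mid y)$ is usually explored with a Gibbs sampler, whose draws are dependent and only approximately correct. We ask whether exact independent draws can be had at a comparable price.

Gibbs samplers for t models were developed by Geweke (1993) and van Dyk and Meng (2001), among others. Marchev and Hobert (2004) and Roy and Hobert (2010) gave conditions for geometric ergodicity, and Hamura (2026) recently obtained trace-class results. Exact sampling was taken up by Marchev and Hobert (2008). They observed that it is immediate when $n=d+1$, a fact extended to regression by Roy and Hobert (2010), and they built a rejection sampler for larger $n$. Its reported acceptance rate is about $10^{-3}$ for seven univariate observations and below $10^{-6}$ in a three-dimensional example. There are also general devices for turning a Markov chain into an exact sampler. That of Flegal and Herbei (2012) depends on drift and minorization constants, and that of Göbel, Liu, Manurangsi and Pappik (2024) concerns finite state spaces. We know of no earlier exact sampler for (1) whose cost has been shown to be polynomial in $n$ and $d$.

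In this paper we give such a sampler for $\nu\ge1$. Cost means the number of operations on real numbers. Arithmetic, comparisons, square roots, exponentials, logarithms and the generation of a uniform, normal or gamma variate each count as one operation. The data are in *general position* if no $d+1$ of them lie in a hyperplane. We prove the following about the expected cost of one draw.

* For fixed rational $\nu\ge1$, it is polynomial in the input length for all rational data with a proper posterior, ties included (Corollary 2).
* For fixed $\nu>1$ and data in general position, it is at most the cost of $O(d^2(d+\log n)^2L)$ relaxation times of the Gibbs sampler (Corollary 3). Here $L$ is the logarithmic condition number in (8).
* For fixed $\nu>1$, its average over data generated by (1) is $O(nd^5(d+\log n)^2\log n)$, uniformly over $n>d$ and the true parameters (Corollary 4).
* For any data in general position and fixed $\nu_0>1$, its average over $\nu\in[\nu_0,\nu_0+1]$ is $O(nd^6(d+\log n)^2L^2)$ (Corollary 5).

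Several ingredients are borrowed. The lifting from dimension $d$ to $d+1$ was used for maximum likelihood by Kent and Tyler (1991) and Kent, Tyler and Vardi (1994). Monotone coupling from the past is due to Propp and Wilson (1996). We use the independence step of Murdoch (2000) to handle the unbounded state space, and a rejection coupler in the manner of Murdoch and Green (1998) to merge nearby paths. Order preserving couplings of gamma updates appear in Møller (1999) and Jovanovski and Madras (2014).

What is new is an update of the latent weights that is monotone, and concave both in the weights and in their reciprocals. Because of this double concavity, the distance between the extreme paths is controlled by a derivative along a single stationary path. We bound that derivative by a posterior variance, in the spirit of Helffer and Sjöstrand (1994). This inequality is proved in Section 3.

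## 2 Making Exact Draws by Coupling from the Past

Throughout, $\nu\ge1$ and the posterior is proper. Gamma distributions are indexed by shape and rate, inequalities between vectors are coordinatewise, and $q_\cdot=\sum_iq_i$. The letter $C$ denotes a universal constant and $C_\nu$ a constant depending only on $\nu$; both may change from line to line. Put

$$p=d+1,\qquad a=\frac{\nu+d}{2},\qquad b=\frac{n-1}{2},\qquad \gamma=na-pb=\frac{n(\nu-1)+d+1}{2}.$$

Introduce the usual latent weights $q_i\sim\Gamma(\nu/2,\nu/2)$, with $y_i\mid q_i,\mu,\Sigma\sim \mathrm N_d(\mu,\Sigma/q_i)$. Let $\hat\mu=\sum_iq_iy_i/q_\cdot$ and $S(q)=\sum_iq_i(y_i-\hat\mu)(y_i-\hat\mu)^\top$. As recorded by Marchev and Hobert (2008), $\Sigma^{-1}\mid q,y$ is Wishart with $n-1$ degrees of freedom and scale $S(q)^{-1}$, while $\mu\mid\Sigma,q,y\sim\mathrm N_d(\hat\mu,\Sigma/q_\cdot)$. It therefore suffices to sample from

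$$f(q\mid y)\propto q_\cdot^{-d/2}\,|S(q)|^{-b}\prod_{i=1}^nq_i^{a-1}e^{-\nu q_i/2}.\tag{2}$$

For $n=d+1$ this is a product of gamma densities, so we assume $n\ge d+2$. Then $a,b,\gamma\ge1$, $p\le2a$, $n\le3b$ and $pb\le na$.

Let $z_i=(1,y_i^\top)^\top$ and $A(w)=\sum_iw_iz_iz_i^\top$. Propriety forces the $z_i$ to span $\mathbb R^p$. Since $|A(q)|=q_\cdot|S(q)|$, the density (2) differs only by a function of the sum of the coordinates from

$$g(w)\propto|A(w)|^{-b}\prod_{i=1}^nw_i^{a-1}e^{-w_i},\qquad w\in(0,\infty)^n.\tag{3}$$

Change variables to the sum and the normalized vector. This shows that if $w\sim g$ and $q\sim f(q\mid y)$, then $w/w_\cdot$ and $q/q_\cdot$ have the same distribution, and

$$w_\cdot\sim\Gamma(\gamma,1),\qquad q_\cdot\sim\Gamma(n\nu/2,\nu/2),\tag{4}$$

each sum being independent of its normalized vector. Thus a draw from $g$ yields a draw of $q$, and then of $(\mu,\Sigma)$, in $O(nd^2)$ operations.

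A nonsingular linear transformation of the $z_i$ does not change $g$. From now on we standardize them so that $\sum_iz_iz_i^\top=I$. In particular $\|z_i\|\le1$.

**A monotone update.** Let $\mathcal W(A)$ be the $p\times p$ Wishart distribution with $2b$ degrees of freedom and scale $(2A)^{-1}$. Its density is $|A|^b|M|^{b-(p+1)/2}e^{-\operatorname{tr}(AM)}$ times a constant free of $A$. Suppose that $w\sim g$ and $M\mid w\sim\mathcal W(A(w))$. The factors $|A(w)|^{\pm b}$ cancel in the joint density. Hence, given $M$,

$$w_i=\frac{G_i}{1+z_i^\top Mz_i},\qquad G_1,\dots,G_n\overset{\text{iid}}{\sim}\Gamma(a,1).\tag{5}$$

Write $h_i(w)=z_i^\top A(w)^{-1}z_i$. By a standard property of the Wishart distribution, $z_i^\top Mz_i/h_i(w)$ is $\Gamma(b,1)$ and independent of $w$. Drawing $M$ and then refreshing only the $i$th coordinate therefore amounts to

$$w_i\ \longleftarrow\ \frac{G}{1+H\,h_i(w)},\qquad G\sim\Gamma(a,1),\quad H\sim\Gamma(b,1),\tag{6}$$

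with $G$ and $H$ independent. This update preserves $g$. For fixed $G$ and $H$ it is nondecreasing in $w$, because $h_i$ is nonincreasing.

A *sweep* is the random map that applies (6) for $i=1,\dots,n$ in turn, with fresh gamma variables each time. It costs $O(nd^2)$ operations if $A(w)^{-1}$ is maintained by rank-one updates.

**Bounding the state space.** Call $(\delta,\beta)\in(0,1]^2$ an *envelope pair* if there are $\theta_1,\dots,\theta_n\in[0,a-\delta]$ such that

$$|A(w)|\ge\beta\prod_{i=1}^nw_i^{\theta_i/b}\quad\text{for all }w.\tag{7}$$

This is the analogue of the determinant inequality of Marchev and Hobert (2008). A crude version will do, because $\beta$ enters our bounds only through its logarithm, in the quantities

$$L=\log(na)+\frac1p\log\frac1\beta,\qquad \Lambda=\frac1\delta\left(L+\frac1\delta\right).\tag{8}$$

The algorithm needs $\delta$ and $\beta$, but not $\theta$.

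**Lemma 1.** *(a) Suppose the data are in general position. Let $Z_k$ have columns $z_k,\dots,z_{k+d}$, with indices modulo $n$. Then the posterior is proper, and $\delta=\min(1,\gamma/n)$, $\beta=\prod_{k=1}^n(|Z_k|^2)^{1/n}$ form an envelope pair.*

*(b) Suppose the $y_i$ have integer coordinates, $s\nu$ is an integer for some positive integer $s$, and the posterior is proper. Then $\delta=1/(2ns)$ and $\beta=\big|\sum_i(1,y_i^\top)^\top(1,y_i^\top)\big|^{-1}$ form an envelope pair.*

*Proof.* By the Binet-Cauchy formula, $|A(w)|\ge|Z_k|^2w_k\cdots w_{k+d}$. The geometric mean over $k$ gives (7) with $\theta_i=pb/n=a-\gamma/n$. Taking all $w_i=1$ shows that $\beta\le1$. The right side of (3) is then at most a multiple of a product of $\Gamma(\gamma/n,1)$ densities, which gives propriety. Part (b) is proved in the appendix. ■

Either pair can be computed in $O(nd^3)$ operations. When we speak of data in general position we use the first pair.

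Let $V$ have iid $\Gamma(\delta/2,1/2)$ coordinates. The ratio of $g$ to the density of $V$ is proportional to

$$\omega(w)=|A(w)|^{-b}\prod_{i=1}^nw_i^{a-\delta/2}e^{-w_i/2}.$$

Define $\Delta_0=b\log(1/\beta)+na\log(4a)$ and

$$\Delta=\Delta_0-\log\omega(V),\qquad R=\log\frac1\beta+\frac{2a\Delta}{b\delta}+d\log(1+4\Delta).$$

We write $\log^-x=\max(0,-\log x)$.

**Lemma 2.** *For every $w$,*

$$\Xi(w):=\frac\delta2\sum_{i=1}^n\log^-w_i+\frac{w_\cdot}{4}\ \le\ \Delta_0-\log\omega(w).\tag{9}$$

*Moreover, if $\omega(w)\ge\omega(V)$, then $h_i(w)\le e^R$ for all $i$.*

*Proof.* By (7),

$$\log\omega(w)\le b\log(1/\beta)+\sum_i(c_i\log w_i-w_i/2),\qquad c_i=a-\theta_i-\delta/2\in[\delta/2,a].$$

If $w_i\le1$, then $c_i\log w_i\le-(\delta/2)\log^-w_i$. If $w_i>1$, then $c_i\log w_i\le a\log(4a)+w_i/4$. This proves (9), and shows that $\Delta$ and $R$ are positive.

Now let $\omega(w)\ge\omega(V)$, so that $\Xi(w)\le\Delta$. Using (7) again,

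$$\log|A(w)|\ge\log\beta-\frac ab\sum_i\log^-w_i\ge\log\beta-\frac{2a\Delta}{b\delta}.$$

Every eigenvalue of $A(w)$ is at most $w_\cdot\le4\Delta$. The smallest is therefore at least $e^{-R}$, and the claim follows from $\|z_i\|\le1$. ■

**The algorithm.** A *block of length $T$* is the following random map of an input $w$. The same random variables are used for every input.

1. Draw $V$ and $U\sim\mathrm U(0,1)$. If $U\omega(w)\le\omega(V)$, replace $w$ by $V$.
2. Draw $M_0\sim\mathcal W(I)$ and put $M=B^{-\top}M_0B^{-1}$, where $BB^\top=A(w)$ is the Cholesky factorization. Draw $G=(G_1,\dots,G_n)$ and replace $w$ by (5). Set
$$K=1+e^R\operatorname{tr}M_0,\qquad w^-=G/K,\qquad w^+=G.$$
3. Apply the same $T$ independent sweeps to $w^-$, $w$ and $w^+$.
4. Draw $M^-\sim\mathcal W(A(w^-))$ and $U'\sim\mathrm U(0,1)$. If
$$U'\le\exp\left[-\operatorname{tr}\{(A(w)-A(w^-))M^-\}\right],\tag{10}$$
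put $M=M^-$. Otherwise generate $M\sim\mathcal W(A(w))$ as in step 2, from a fresh copy of $M_0$. Return (5), with fresh gamma variables.

The block is *successful* if (10) holds with $w^+$ in place of $w$. Since $w^-$ and $w^+$ do not depend on the input, neither does success.

To sample from $g$, generate independent blocks $\Phi_1,\Phi_2,\dots$, where $\Phi_j$ has length $2^j$. Stop at the first successful block $\Phi_\eta$ and return

$$\Phi_1\circ\Phi_2\circ\cdots\circ\Phi_\eta(\mathbf 1),\qquad \mathbf 1=(1,\dots,1)^\top.\tag{11}$$

**Proposition 1.** *Each step of a block preserves $g$, and a successful block is a constant map. If $\eta<\infty$ almost surely, then (11) has density $g$.*

*Proof.* Step 1 is an independence Metropolis step, and it leaves every state with $\omega(w)\ge\omega(V)$. Step 2 draws $M\mid w$ and then $w\mid M$. By Lemma 2,

$$z_i^\top Mz_i\le h_i(w)\operatorname{tr}M_0\le K-1,$$

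so $w^-\le w\le w^+$ after step 2, whatever the input. Step 3 preserves both $g$ and this ordering.

In step 4, condition on the input and on steps 1 to 3. The right side of (10) is at most one. From the form of the Wishart density, (10) holds with probability

$$\left\{|A(w^-)|/|A(w)|\right\}^b,\tag{12}$$

and given that it holds, $M^-\sim\mathcal W(A(w))$. So $M\sim\mathcal W(A(w))$ in either case, and step 4 preserves $g$. If (10) holds for $w^+$, it holds for every input, and all inputs give the same output.

Finally, take $w^*\sim g$ independent of the blocks. Then $\Phi_1\circ\cdots\circ\Phi_j(w^*)$ has density $g$, and it equals (11) on the event $\{\eta\le j\}$. Let $j\to\infty$. ■

It remains to find how long a block must be in order to succeed. The next section provides the necessary estimate.

## 3 A Contraction Inequality

The speed of the algorithm will be expressed through a single variance. Let

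$$X(w)=\sum_{i=1}^n\log w_i,\qquad \chi=\frac1n\operatorname{Var}_gX(w).$$

The logarithm of a gamma variable with shape $x$ has variance $\psi'(x)$, and $1/x\le\psi'(x)\le2/x$ for $x\ge1$. By (5), $\operatorname{Var}(X\mid M)=n\psi'(a)$. Hence $a\chi\ge1$.

We begin with three lemmas. The first shows in particular that $\chi$ is finite.

**Lemma 3.** *We have $E\log K\le Ca^2\Lambda$ and $(E_gX^2)^{1/2}\le Cna\Lambda$.*

*Proof.* Since $|A(V)|\le V_\cdot^{\,p}$,

$$-\log\omega(V)\le a\sum_i\log^-V_i+V_\cdot/2+pb\log(1+V_\cdot).$$

Here $EV_i=\delta\le1$. Also $P(V_i<x)\le2x^{\delta/2}$, which gives $E\log^-V_i\le4/\delta$. Using $pb\le na$, $\Delta_0\le CnaL$ and Jensen's inequality, we obtain

$$E\Delta\le Cna(L+1/\delta).$$

Since $n\le3b$, $p\le 2a$ and $\log(na)\le\Lambda$, another use of Jensen's inequality gives $ER\le Ca^2\Lambda$. The first claim follows from $\log K\le R+\log(1+\operatorname{tr}M_0)$ and $E\operatorname{tr}M_0=pb$.

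Next, by (9) and Jensen's inequality,

$$E_ge^{\Xi}=\frac{E\{\omega(V)e^{\Xi(V)}\}}{E\omega(V)}\le\frac{e^{\Delta_0}}{e^{E\log\omega(V)}}=e^{E\Delta}.$$

Thus $P_g(\Xi>E\Delta+x)\le e^{-x}$, so $(E_g\Xi^2)^{1/2}\le E\Delta+\sqrt2$. The second claim follows because $|X|\le4\Xi/\delta$. ■

Let $\ell_j(w)=w_jh_j(w)$ be the leverage of the $j$th observation.

**Lemma 4.** *If $w\sim g$ and $m$ is a positive integer, then $P\{\ell_j(w)>e(a+m)/b\}\le e^{-m}$.*

*Proof.* Draw $M\mid w\sim\mathcal W(A(w))$. Then $G=w_j(1+z_j^\top Mz_j)$ is $\Gamma(a,1)$, while $H=z_j^\top Mz_j/h_j(w)$ is $\Gamma(b,1)$ and independent of $w$. Since $H\ell_j\le G$,

$$E\ell_j^m\le EG^m/EH^m\le\{(a+m)/b\}^m.$$

Apply Markov's inequality. ■

For a composition $F$ of updates (6), with their gamma variables held fixed, define

$$u_i(F,w)=\frac{d}{d\epsilon}\log F_i(e^\epsilon w)\Big|_{\epsilon=0},\qquad \rho(F,w)=\max_iu_i(F,w).$$

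The next lemma shows that this derivative at one point controls $F$ at points arbitrarily far away, on both sides.

**Lemma 5.** *(a) In logarithmic coordinates, the Jacobian of $F$ has nonnegative entries and row sums at most one, so $0\le\rho(F,w)\le1$. For a single update of coordinate $i$, the $(i,j)$ entry is at most $\ell_j(w)$.*

*(b) For all $w$ and all $\kappa\ge1$, with $\kappa'=1+(\kappa-1)\rho(F,w)$,*

$$F(\kappa w)\le\kappa'F(w)\qquad\text{and}\qquad F(w/\kappa)\ge F(w)/\kappa'.$$

*Proof.* (a) Differentiating (6), the $(i,j)$ entry for a single update is

$$\frac{Hh_i}{1+Hh_i}\cdot\frac{w_j(z_i^\top A^{-1}z_j)^2}{h_i},\qquad A=A(w).$$

The second factor sums to one over $j$. It is at most $w_jh_j$ by the Cauchy-Schwarz inequality. The other rows are those of the identity matrix. The statement for $F$ follows from the chain rule.

(b) For a vector $r$, write $1/r$ for its coordinatewise reciprocal, and put $F^\dagger(r)=1/F(1/r)$. We claim that all coordinates of $F$ and of $F^\dagger$ are nondecreasing and concave. These properties survive composition, and $(F\circ\tilde F)^\dagger=F^\dagger\circ\tilde F^\dagger$, so it is enough to treat one update. Least squares gives the two formulas

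$$\frac1{h_i(w)}=\min\Big\{\sum_jw_j(z_j^\top v)^2:\ z_i^\top v=1\Big\},\qquad h_i(1/r)=\min\Big\{\sum_jr_jc_j^2:\ \sum_jc_jz_j=z_i\Big\}.$$

Both are minima of nondecreasing linear functions, so both are nondecreasing and concave. The updated coordinate of $F$ is the increasing concave function $x\mapsto Gx/(x+H)$ evaluated at $1/h_i(w)$. The updated coordinate of $F^\dagger$ is $\{1+Hh_i(1/r)\}/G$. This proves the claim.

It follows that $\kappa\mapsto F_i(\kappa w)/F_i(w)$ and $\kappa\mapsto F_i(w)/F_i(w/\kappa)$ are concave. At $\kappa=1$ each has value one and derivative $u_i(F,w)$. Each lies below its tangent line there, which gives (b). ■

We can now prove the main inequality. Let $w^0\sim g$, and let $F^1,F^2,\dots$ be independent sweeps, independent of $w^0$. Put

$$w^t=F^t\circ\cdots\circ F^1(w^0),\qquad u^t=u(F^t\circ\cdots\circ F^1,w^0).$$

**Theorem 1.** *Let $\nu\ge1$ and $n\ge d+2$, and suppose that the data have an envelope pair. Then for every integer $t\ge1$,*

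$$E\left(\frac1n\sum_{i=1}^nu_i^t\right)\le\sqrt{\frac{a\chi}{t}}.$$

*Proof.* Let $J_s$ be the Jacobian of $F^s$ at $w^{s-1}$ in logarithmic coordinates, so that $u^t=J_t\cdots J_1\mathbf 1$. Let $G_{si}$ be the numerator in the update of coordinate $i$ during sweep $s$. We compare $u^t$ with the effect of inflating all these numerators at once, namely

$$v^t=\sum_{s=1}^t\sum_{i=1}^n\frac{\partial\log w^t}{\partial\log G_{si}}.$$

By Lemma 5(a), every term is a vector with entries in $[0,1]$. Moreover, $\partial\log w_i^s/\partial\log G_{si}=1$. The chain rule therefore gives $v^s\ge J_sv^{s-1}+\mathbf 1$, with $v^0=0$. Since $\mathbf 1\ge J_s\cdots J_1\mathbf 1$ for every $s$,

$$v^t\ \ge\ \sum_{s=1}^tJ_t\cdots J_{s+1}\mathbf 1\ \ge\ t\,J_t\cdots J_1\mathbf 1\ =\ t\,u^t,\tag{13}$$

where an empty product is the identity.

The variable $\zeta=\log G_{si}$ has density proportional to $\exp(a\zeta-e^\zeta)$. With the other variables fixed, $X(w^t)$ is a smooth function of $\zeta$ with derivative in $[0,n]$. It is also square integrable, because $w^t\sim g$. Integration by parts yields

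$$E\,\frac{\partial X(w^t)}{\partial\log G_{si}}=E\{X(w^t)(G_{si}-a)\}=\operatorname{Cov}\{X(w^t),G_{si}\}.$$

Sum over $s$ and $i$. The $nt$ variables $G_{si}$ are independent with variance $a$, so

$$E\sum_{j}v_j^t=\operatorname{Cov}\Big\{X(w^t),\sum_{s,i}G_{si}\Big\}\le\sqrt{n\chi}\,\sqrt{nta}.$$

Together with (13), this proves the theorem. ■

Theorem 1 bounds the average coordinate of $u^t$, whereas Lemma 5 involves the largest. Because leverages are small, we can pass from one to the other without losing a factor of $n$.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a positive integer $\tau\le Ca(a+\log n)^2\chi$ such that $P(\max_iu_i^\tau>1/4)\le1/8$.*

*Proof.* Put $m=\lceil\log(16n^2)\rceil$ and $c=e(a+m)/b$. Each of the $n$ states from which an update is made during sweep $t+1$ has density $g$. By Lemma 4, with probability at least $15/16$, all $n$ leverages are at most $c$ in all of these states.

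Just before coordinate $i$ is updated, the vector of derivatives is $(u_1^{t+1},\dots,u_{i-1}^{t+1},u_i^t,\dots,u_n^t)$. On the event just described, Lemma 5(a) therefore gives

$$\max_iu_i^{t+1}\le c\sum_j(u_j^t+u_j^{t+1}).$$

By Theorem 1 and Markov's inequality, the right side exceeds $1/4$ with probability at most

$$8cn\sqrt{a\chi/t}\le24e(a+m)\sqrt{a\chi/t}.$$

This is at most $1/16$ for $t=\lceil(384e)^2(a+m)^2a\chi\rceil$. Take $\tau=t+1$ and recall that $a\chi\ge1$. ■

## 4 Some Bounds on the Running Time

We first bound the cost in terms of $\chi$, and then estimate $\chi$ in four ways. The algorithm itself never needs to know $\chi$.

**Theorem 2.** *Let $\nu\ge1$ and $n\ge d+2$, and let $(\delta,\beta)$ be a given envelope pair. The algorithm of Section 2 terminates almost surely and produces an exact draw from $f(\mu,\Sigma\mid y)$. Its expected cost is at most*

$$C\,nd^2\,a^3(a+\log n)^2\,\Lambda\,\chi.\tag{14}$$

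*Proof.* Consider a block of length $T$. Its success does not depend on the input, so we may give it an independent input with density $g$. The state $w^0$ at the start of step 3 then has density $g$ and is independent of the sweeps.

After $t$ sweeps, let $K_t\ge1$ be the least number for which the three current states satisfy

$$w/K_t\le w^-\le w\le w^+\le K_tw.$$

Then $K_0\le K$. By monotonicity and Lemma 5, $K_t$ is nonincreasing. More precisely, a stretch of sweeps with composition $F$, entered at the state $w$, multiplies $K_t-1$ by at most $\rho(F,w)$.

Let

$$k=\left\lceil\log_2(32pb)+\frac{16E\log K}{\log2}\right\rceil,$$

which is at most $Ca^2\Lambda$ by Lemma 3. Suppose that $T\ge k\tau$, and divide the first $k\tau$ sweeps into $k$ stretches of length $\tau$. Call a stretch bad if its value of $\rho$ exceeds $1/4$. By stationarity and Corollary 1, each stretch is bad with probability at most $1/8$.

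By Markov's inequality, more than half of the stretches are bad with probability at most $1/4$. Likewise, $\log K>16E\log K$ with probability at most $1/16$. No independence is needed for these two bounds. Outside the two events,

$$K_T-1\le4^{-k/2}K\le\frac1{32pb}.$$

Since $w^+\le K_T^2w^-$, formula (12) applied to $w^+$ shows that the conditional probability of success is then at least $K_T^{-2pb}\ge e^{-1/16}\ge15/16$. Hence a block of length at least $k\tau$ fails with probability at most $1/4+1/16+1/16=3/8$.

The blocks are independent, so $\eta<\infty$ almost surely, and Proposition 1 gives exactness. Let $j_0$ be the least positive integer with $2^{j_0}\ge k\tau$. The expected total length of the blocks generated is

$$\sum_{j\ge1}2^jP(\eta\ge j)\le2^{j_0+1}+\sum_{j>j_0}2^j(3/8)^{j-j_0}\le10k\tau.$$

Each sweep is applied to at most three states: the two bounds and the path in (11). The other steps of a block, and the final draw of $(\mu,\Sigma)$, cost $O(nd^2)$. The expected cost is thus at most $Cnd^2k\tau$, which gives (14). ■

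The cost of computing an envelope pair by Lemma 1 is absorbed in (14). Independent runs give an iid sample. Our first consequence requires no regularity of the data beyond propriety.

**Corollary 2.** *Under the assumptions of Theorem 2, the expected cost is at most $Cn^2d^2a^5(a+\log n)^2\Lambda^3$. In particular, for fixed rational $\nu\ge1$, it is bounded by a polynomial in the binary length of the data, for all rational data with a proper posterior.*

*Proof.* Lemma 3 gives $\chi\le Cna^2\Lambda^2$. Rational data can be multiplied by a common denominator, and the draw rescaled at the end. Lemma 1(b) then applies, with $1/\delta=2ns$ and $L\le\log(na)+\log\sum_i(1+\|y_i\|^2)$. ■

For the rest of the section, $\nu>1$ and the data are in general position. Then $\delta\ge\min\{1,(\nu-1)/2\}$, so $\Lambda\le C_\nu L$. Also $a\le C_\nu d$.

Let $\sigma^2$ be the common variance of $X(w/w_\cdot)$ and $X(q/q_\cdot)$. By (4),

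$$n\chi=\sigma^2+n^2\psi'(\gamma),\qquad \operatorname{Var}\{X(q)\mid y\}=\sigma^2+n^2\psi'(n\nu/2).$$

Since $\psi'(\gamma)/\psi'(n\nu/2)\le n\nu/\gamma\le2\nu/(\nu-1)$,

$$\chi\le\frac{2\nu}{\nu-1}\cdot\frac{\operatorname{Var}\{X(q)\mid y\}}{n}.\tag{15}$$

The standard Gibbs sampler alternates between $q\mid\mu,\Sigma,y$ and $\mu,\Sigma\mid q,y$, at a cost of order $nd^2$ per iteration. Its relaxation time, the reciprocal of the spectral gap of the reversible chain on $q$, is

$$t_{\rm rel}=\sup_\phi\frac{\operatorname{Var}\{\phi(q)\mid y\}}{E[\operatorname{Var}\{\phi(q)\mid\mu,\Sigma,y\}\mid y]},$$

the supremum being over nonconstant square integrable $\phi$.

**Corollary 3.** *If $\nu>1$ and the data are in general position, the expected cost of an exact draw is at most*

$$C_\nu\,d^2(d+\log n)^2L\cdot nd^2\,t_{\rm rel}.$$

*Proof.* Given $(\mu,\Sigma,y)$, the $q_i$ are independent gamma variables with shape $a$. Taking $\phi=X$ gives $\operatorname{Var}\{X(q)\mid y\}\le n\psi'(a)t_{\rm rel}$. By (15), $a\chi\le C_\nu t_{\rm rel}$. Substitute this in (14). ■

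**Corollary 4.** *Let $\nu>1$, and let $y_1,\dots,y_n$ be iid $t_d(\nu,\mu_0,\Sigma_0)$. For all $d$, all $n\ge d+2$ and all $(\mu_0,\Sigma_0)$, the cost of an exact draw, averaged over the data and the algorithm, is at most*

$$C_\nu\,nd^5(d+\log n)^2\log n.$$

*Proof.* The data are almost surely in general position. We show in the appendix that

$$E\chi^2\le C_\nu\qquad\text{and}\qquad EL^2\le C_\nu\log^2n.\tag{16}$$

Apply the Cauchy-Schwarz inequality to (14). ■

The t model is often fitted to data that did not come from it. For such data a similar bound holds for most values of $\nu$.

**Corollary 5.** *Fix $\nu_0>1$ and any data in general position, and evaluate $L$ at $\nu_0$. The expected cost of an exact draw, averaged over $\nu\in[\nu_0,\nu_0+1]$, is at most $C_{\nu_0}nd^6(d+\log n)^2L^2$.*

*Proof.* The densities (3) form an exponential family with natural parameter $a=(\nu+d)/2$ and sufficient statistic $X$. Hence $dE_gX/d\nu=n\chi/2$. On the whole interval, $a\le C_{\nu_0}d$ and $\Lambda\le C_{\nu_0}L$. By Lemma 3,

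$$\int_{\nu_0}^{\nu_0+1}\chi\,d\nu=\frac2n\Big[E_gX\Big]_{\nu_0}^{\nu_0+1}\le C_{\nu_0}\,d\,L.$$

Now integrate (14). ■

## 5 Concluding Remarks

Marchev and Hobert (2008) proposed exact sampling as a competitor to the Gibbs sampler for the t model. The results above support that proposal well beyond small problems. For fixed $\nu>1$ and fixed dimension, an exact draw on data from the model costs, on average, only a polylogarithmic factor more than reading the data.

The bounds have limitations. We have not optimized the constants or the powers of $d$, and we report no numerical experiments. At $\nu=1$ we obtain a polynomial bound, but not a nearly linear one. The construction needs $\gamma>0$, which fails for $\nu<1$ once $n\ge(d+1)/(1-\nu)$. Whether polynomial-time exact sampling is possible in that range remains open.

## Appendix

Here we prove Lemma 1(b) and the moment bounds (16).

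*Proof of Lemma 1(b).* For $\mathcal S\subseteq\{1,\dots,n\}$, let $r(\mathcal S)$ be the rank of $\{z_i:i\in\mathcal S\}$. We first show that

$$\varepsilon(\mathcal S):=a(n-|\mathcal S|)-b\{p-r(\mathcal S)\}>0\quad\text{whenever }r(\mathcal S)<p.$$

Every basis of $\mathbb R^p$ chosen from the $z_i$ has at least $p-r(\mathcal S)$ members outside $\mathcal S$. Multiply the weights outside $\mathcal S$ by $e^{-t}$, where $t\ge0$. By the Binet-Cauchy formula, $|A(w)|$ is multiplied by at most $e^{-t\{p-r(\mathcal S)\}}$. The density of $\log w$ is therefore multiplied by at least $e^{-t\varepsilon(\mathcal S)}$. If $\varepsilon(\mathcal S)\le0$, the disjoint translates of an open unit cube obtained for $t=1,2,\dots$ all have at least the mass of that cube. This contradicts propriety.

The number $2s\,\varepsilon(\mathcal S)$ is an integer, so $\varepsilon(\mathcal S)\ge1/(2s)=n\delta$ when $r(\mathcal S)<p$. With $c=(a-\delta)/b$, it follows that

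$$r(\mathcal S)+c(n-|\mathcal S|)\ge p\quad\text{for every }\mathcal S.$$

Let $\mathcal P$ be the convex hull of the indicator vectors of the linearly independent subsets of the $z_i$. The polymatroid theorem of Edmonds (1970) states that, for $c\ge0$,

$$\max\Big\{\sum_i\lambda_i:\ \lambda\in\mathcal P,\ \lambda\le c\mathbf 1\Big\}=\min_{\mathcal S}\{r(\mathcal S)+c(n-|\mathcal S|)\}.$$

So some $\lambda\in\mathcal P$ has $\lambda\le c\mathbf 1$ and $\sum_i\lambda_i=p$. Such a $\lambda$ is a convex combination of indicators of bases.

Before standardization, the determinant of each basis is a nonzero integer. After standardization, its square is at least $\beta$. Hence $|A(w)|\ge\beta\prod_{i\in\mathcal B}w_i$ for each basis $\mathcal B$, and in particular $\beta\le1$. A weighted geometric mean of these inequalities gives (7) with $\theta=b\lambda$. ■

*Proof of (16).* Both $\chi$ and $L$ are invariant under affine transformations of the data. We may therefore take $y_i=\epsilon_i/\sqrt{q_i}$, where the $\epsilon_i\sim\mathrm N_d(0,I)$ and $q_i\sim\Gamma(\nu/2,\nu/2)$ are all independent.

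We first show that, although the prior is improper, (2) is a true conditional distribution of these $q_i$. Let $Y$ be the $n\times d$ data matrix and $Q=\operatorname{diag}(q)$. Let the columns of $\Pi$ be an orthonormal basis of the orthogonal complement of $\mathbf 1$. Given $q$, the columns of $\Pi^\top Y$ are iid $\mathrm N_{n-1}(0,\Omega)$, where $\Omega=\Pi^\top Q^{-1}\Pi$. By Chikuse (1990), the orientation

$$O=\Pi^\top Y(Y^\top\Pi\Pi^\top Y)^{-1/2}$$

then has density $|\Omega|^{-d/2}|O^\top\Omega^{-1}O|^{-(n-1)/2}$ with respect to the uniform distribution on orthonormal $d$-frames. The standard identities

$$|\Omega|=\frac{q_\cdot}{n\prod_iq_i},\qquad \Pi\Omega^{-1}\Pi^\top=Q-\frac{Q\mathbf 1\mathbf 1^\top Q}{q_\cdot}$$

show that, as a function of $q$, this density is proportional to $(\prod_iq_i/q_\cdot)^{d/2}|S(q)|^{-b}$. By Bayes' rule, the conditional density of $q$ given $O$ is (2).

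The posterior variance in (15) is therefore at most $E[\{X(q)-EX(q)\}^2\mid O]$. Unconditionally, $X(q)$ is a sum of $n$ iid variables with finite fourth moment. Jensen's inequality gives

$$E\chi^2\le C_\nu n^{-2}E\{X(q)-EX(q)\}^4\le C_\nu.$$

For the second bound, let $\tilde Z_k$ be the matrix $Z_k$ before standardization, and let $D=\sum_i(1+\|y_i\|^2)$. Then

$$0\le L\le\log(na)+\log D+\frac1{np}\sum_{k=1}^n\log^-(|\tilde Z_k|^2).$$

The first term is at most $C_\nu\log n$, because $d<n$. Since $Eq_i^{-1/4}<\infty$, we have $ED^{1/4}\le C_\nu nd^{1/4}$. Markov's inequality then gives an exponential tail for $\log D$, and $E\log^2D\le C_\nu\log^2n$.

For the last term, multiply the $i$th column of $\tilde Z_1$ by $\sqrt{q_i}$ and apply Gram-Schmidt orthogonalization to the rows. This gives

$$|\tilde Z_1|^2=\frac{q_1+\cdots+q_p}{q_1\cdots q_p}\prod_{j=1}^d\xi_j\ \ge\ \frac{\xi_1\cdots\xi_d}{q_2\cdots q_p},$$

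where $\xi_j$ is chi-squared with $j$ degrees of freedom. The variables $\log q_i$ and $\log^-\xi_j$ have second moments bounded by $C_\nu$. So $\log^-(|\tilde Z_k|^2)$ has root mean square at most $C_\nu d$ for every $k$. Minkowski's inequality completes the proof. ■
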